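\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\Tr{\mathrm{Tr}}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\ii{\mathrm i}
\newcommand\dd{\,\mathrm d}
\newcommand\cov{\mathrm{cov}}
\newcommand\lin{\mathrm{lin}}
\newcommand\per{\mathrm{per}}
\newcommand\df{\mathrm{def}}
\newcommand\Gau{\mathrm{Gau}}
\newcommand\bY{\mathbf Y}

\title{Traffic equivalents for profiled Pennington--Worah matrices\\ with non-odd and non-smooth activations}
\author{Claude}
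\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ and $X$ be independent matrices of proportional sizes, obtained by applying bounded variance profiles to i.i.d.\ standardized entries with moments of all orders. Dabo and Male found a Gaussian equivalent, in traffic distribution, for the entry-wise image of $WX/\sqrt n$ by an odd polynomial $h$. After subtracting an explicit deterministic matrix, we obtain an equivalent for every smooth $h$ whose derivatives grow polynomially. If the variances of the entries of $WX/\sqrt n$ are bounded below, $h$ may be any locally absolutely continuous function of polynomially growing variation, such as the ReLU. Jumps are then allowed under a non-lattice condition, and all Borel functions of polynomial growth are allowed when the entries have bounded densities. The even part of $h$ adds a random deformation to the linear plus chaos model, which skewed entries correlate with the linear part. For Rademacher entries, convergence fails for the Heaviside function and, for each $\alpha<1$, for some odd $\alpha$-H\"older function.
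\end{abstract}

Primary 60B20, 46L54; Keywords: Traffic Probability, Nonlinear Random Matrices

\medskip
{\bf Notations:} We write $[n]=\{1,\dots,n\}$, $A\circ B$ for the entry-wise product and $h[\{A\}]$ for the matrix with entries $h(A(i,j))$. The variable $\xi$ is standard Gaussian, and $(g_m)_{m\geq0}$ are the monic Hermite polynomials, with $\E[g_l(\xi)g_m(\xi)]=m!\,\delta_{l,m}$. The sizes $N_1,N_2$ depend on $n$, and $N_1/n$, $N_2/n$ have positive finite limits. The symbols $O$ and $o$ refer to $n\to\infty$ and are always uniform in the row and column indices.

\section{Introduction}

This article concerns the matrices that Pennington and Worah \cite{PW} proposed as a model for one layer of a random neural network.

\begin{definition}
For random matrices $W\in\R^{N_1\times n}$, $X\in\R^{n\times N_2}$ and a function $h:\R\to\R$, called the \emph{activation}, the Pennington--Worah matrix is
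\[
Y(h)=\frac1{\sqrt n}\,h\Big[\Big\{\frac{WX}{\sqrt n}\Big\}\Big].
\]
\end{definition}

For i.i.d.\ entries, the limiting singular value distribution of $Y(h)$ was computed in \cite{PW} and by Benigni and P\'ech\'e \cite{BP21}. P\'ech\'e \cite{Pec} observed that it is also the limit for a multiple of $WX$ plus an independent Gaussian matrix. This is the \emph{linear plus chaos} phenomenon. Dabo and Male \cite[Theorem 3.1]{DM} extended it to matrices with variance profiles, and to the traffic distribution of \cite{Male}, which records sums of products of entries along arbitrary connected graphs. For odd polynomials $h$, their equivalent is the sum of a linear part, an independent noise and a deterministic deformation with entries of order $1/n$. It is applied to ridge regression in \cite{DB}.

At the level of spectra and resolvents, wider classes of activations are understood; see \cite{LLC} for Lipschitz functions and \cite{FMPW} for local laws. It is also known that the second Hermite coefficient of $h$ can create outliers through a term of rank two. This goes back to Fan and Montanari \cite{FM} for kernel matrices, and to \cite{BP22} for $Y(h)$ with analytic $h$, no profile and vanishing third moments. At the level of graph observables, Guionnet and Piccolo \cite{GP} treat heavy-tailed weights and smooth odd activations. Speicher and Wendel \cite{SW} compute the cumulants of entry-wise functions of orthogonally invariant matrices, and Yun and Dudeja \cite{YD} obtain the traffic distribution for polynomial functions of such matrices. We know of no traffic equivalent of $Y(h)$ that covers the ReLU or the sign function. Approximation by polynomials does not provide one directly, since traffic distributions are not continuous for the normalized Frobenius norm.

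We address three questions.
\begin{enumerate}
\item {\bf The even part.} What is the equivalent when $h$ is not odd? The deformation becomes random. For skewed entries it cannot be taken independent of the linear part (Example \ref{Ex:skew}).
\item {\bf Non-polynomial activations.} Which functions have an equivalent? Theorem \ref{Th:main} covers smooth functions with polynomially growing derivatives. For non-degenerate profiles it covers all Lipschitz functions, and rougher ones under conditions on the laws of the entries.
\item {\bf Limits of universality.} Is some regularity really needed? For non-degenerate profiles and unrestricted laws, the H\"older exponent $1$ is the exact threshold, and jumps cannot be allowed (Proposition \ref{Prop:sharp}).
\end{enumerate}

\section{Hypotheses and traffic observables}

\subsection{The model and its decomposition}

\subsubsection{Profiled matrices}

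\begin{hypothesis}\label{Hyp:mat}
We have $W=\Gamma_w\circ W'$ and $X=\Gamma_x\circ X'$, where the profiles $\Gamma_w,\Gamma_x$ are deterministic with uniformly bounded real entries. The matrices $W'=(w_{ik})$ and $X'=(x_{kj})$ are independent, and their entries are i.i.d.\ copies of real variables $w$ and $x$ respectively. These variables do not depend on $n$, are centered, and have variance one and moments of all orders.
\end{hypothesis}

For a position $(i,j)$, which we usually omit from the notation, we put $\gamma_k=\Gamma_w(i,k)\Gamma_x(k,j)$ and
\begin{align*}
z&=\frac1{\sqrt n}\sum_{k=1}^n\gamma_kw_{ik}x_{kj},&
s&=\frac1{\sqrt n}\sum_{k=1}^n\gamma_k^2\big((w_{ik}^2-1)+(x_{kj}^2-1)\big),\\
\sigma^2&=\frac1n\sum_{k=1}^n\gamma_k^2,&
\kappa&=\frac{\E[w^3]\E[x^3]}n\sum_{k=1}^n\gamma_k^3 .
\end{align*}
We fix a constant $\gamma_*>0$ bounding all the $|\gamma_k|$. The profiles are \emph{non-degenerate} if $\sigma\geq\sigma_0$ for some constant $\sigma_0>0$, at every position and for every $n$. With $w',x'$ independent copies of $w,x$, let
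\begin{equation}\label{Eq:chi}
\chi(\theta)=\E\,e^{\ii\theta(w-w')(x-x')}=\E_{x,x'}\big|\E_w\,e^{\ii\theta w(x-x')}\big|^2\in[0,1].
\end{equation}
The entries are \emph{non-lattice} if $\chi(\theta)<1$ for all $\theta\neq0$. This holds as soon as $w$ or $x$ has a density.

\subsubsection{Activations}

Let $\mathrm{BV}$ be the set of functions whose pointwise total variation on $[-t,t]$ is finite and grows at most polynomially in $t$.

\begin{hypothesis}\label{Hyp:act}
One of the following situations holds; it defines the set $\mathcal H$ of activations.
\begin{enumerate}
\item[(a)] There is no further condition on the matrices, and $\mathcal H$ consists of the smooth functions whose derivatives of every order $m\geq 0$ have polynomial growth.
\item[(b)] The profiles are non-degenerate, and $\mathcal H$ consists of the locally absolutely continuous functions in $\mathrm{BV}$.
\item[(c)] The profiles are non-degenerate, the entries are non-lattice, and $\mathcal H=\mathrm{BV}$.
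\item[(d)] The profiles are non-degenerate, $w$ and $x$ have bounded densities, and $\mathcal H$ consists of the Borel functions of polynomial growth.
\end{enumerate}
\end{hypothesis}

In each case $\mathcal H$ is an algebra containing the polynomials. For $h\in\mathcal H$ we put
\[
c_m(h)=\E\big[h^{(m)}(\sigma\xi)\big]=\sigma^{-m}\,\E\big[h(\sigma\xi)g_m(\xi)\big].
\]
The first formula is used in case (a), the second in the other cases, and they agree when both apply. For fixed $h$ and $m$, this is a bounded continuous function of $\sigma$, on $[0,\gamma_*]$ in case (a) and on $[\sigma_0,\gamma_*]$ otherwise.

\subsubsection{The decomposition}

\begin{definition}\label{Def:dec}
At each position we write $h(z)=P_h+r_h$, where
\[
P_h=c_0(h)+c_1(h)\,z+\frac1{\sqrt n}\Big(\frac{c_2(h)}2\,s+\frac{c_3(h)}6\,\kappa\Big).
\]
Accordingly $Y(h)=Y^{\mathrm{mean}}(h)+Y^\lin(h)+Y^\df(h)+Y^\per(h)$, the four matrices having entries
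\[
\frac{c_0(h)}{\sqrt n},\qquad\frac{c_1(h)z}{\sqrt n},\qquad\frac1n\Big(\frac{c_2(h)}2s+\frac{c_3(h)}6\kappa\Big),\qquad\frac{r_h}{\sqrt n}.
\]
For $m\geq2$, let $H_m(t)=\sigma^mg_m(t/\sigma)$, a polynomial in $t$ and $\sigma^2$. The matrix $Y_m^\per(h)$ has entries $c_m(h)\,r_{H_m}/(m!\sqrt n)$.
\end{definition}

The matrix $Y^{\mathrm{mean}}(h)$ is deterministic and vanishes for odd $h$. It must be removed, since the sum of its entries can be of order $n^{3/2}$. We write $Y^\circ(h)=Y(h)-Y^{\mathrm{mean}}(h)$.

\subsection{Traffic equivalence}

Let $\mathbf A$ be a family of matrices whose numbers of rows and columns are $N_1$ or $N_2$. A \emph{test graph} is a finite connected directed multigraph $T=(V,E)$, with $V=V_1\sqcup V_2$, in which an edge $e$ from $V_b$ to $V_a$ carries an $N_a\times N_b$ matrix $A_e$ of the family. Loops are allowed. An \emph{index map} $\varphi$ sends $V_1$ to $[N_1]$ and $V_2$ to $[N_2]$, these two sets being regarded as disjoint. We set
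\[
\Pi_T(\mathbf A,\varphi)=\prod_{e=(u,v)\in E}A_e\big(\varphi(v),\varphi(u)\big),\qquad
\Tr\,T(\mathbf A)=\sum_\varphi\Pi_T(\mathbf A,\varphi).
\]

\begin{definition}
The \emph{traffic distribution} of $\mathbf A$ is the map $T\mapsto\tau_n[T(\mathbf A)]=\frac1n\E\,\Tr\,T(\mathbf A)$. Two families with the same labels are \emph{traffic equivalent} if, for each $T$, their values of $\tau_n$ are bounded and differ by $o(1)$.
\end{definition}

The profiles \emph{converge in graphon distribution} if, for each finite multigraph labeled by $\Gamma_w$ and $\Gamma_x$ (with a third class of vertices, sent to $[n]$), the average over all index maps of the corresponding product of entries converges. This is assumed throughout \cite{DM}, whose normalizations of $Y(h)$ and $\tau_n$ differ from ours by convergent scalar factors.

\section{Presentation of the main result}

\subsection{Statement}

Let $(w^\Gau_{ik},\tilde w^\Gau_{ik})$ be i.i.d.\ centered Gaussian pairs with the covariance of $(w,w^2-1)$, namely
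\[
\begin{pmatrix}1&\E[w^3]\\ \E[w^3]&\E[w^4]-1\end{pmatrix}.
\]
Define $(x^\Gau_{kj},\tilde x^\Gau_{kj})$ from $x$ in the same way, and let $Z_m$, $m\geq2$, be $N_1\times N_2$ matrices with i.i.d.\ standard Gaussian entries. The two arrays of pairs and the matrices $Z_m$ are independent. Put $W^\Gau=\Gamma_w\circ(w^\Gau_{ik})$, $X^\Gau=\Gamma_x\circ(x^\Gau_{kj})$, and
\begin{align*}
Y^{\lozenge\lin}(h)(i,j)&=\frac{c_1(h)}n\,(W^\Gau X^\Gau)(i,j),\\
Y^{\lozenge\df}(h)(i,j)&=\frac{c_2(h)}{2n^{3/2}}\sum_{k=1}^n\gamma_k^2\big(\tilde w^\Gau_{ik}+\tilde x^\Gau_{kj}\big)+\frac{c_3(h)\,\kappa}{6n},\\
Y_m^{\lozenge\per}(h)(i,j)&=\frac{\sigma^mc_m(h)}{\sqrt{m!}}\,\frac{Z_m(i,j)}{\sqrt n},\qquad
Y^{\lozenge\per}(h)=\sum_{m\geq2}Y_m^{\lozenge\per}(h).
\end{align*}
By Parseval's identity the series converges in $L^2$. The entries of $\sqrt n\,Y^{\lozenge\per}(h_1)$ and $\sqrt n\,Y^{\lozenge\per}(h_2)$ at a given position have covariance
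\[
\cov(h_1,h_2)=\E[h_1(\sigma\xi)h_2(\sigma\xi)]-c_0(h_1)c_0(h_2)-\sigma^2c_1(h_1)c_1(h_2).
\]
We denote by $\bY$ the family formed by $Y^\lin(h)$, $Y^\df(h)$, $Y^\per(h)$, $Y^\per_m(h)$ for $h\in\mathcal H$ and $m\geq2$, together with the Gram matrices $WW^t/n$ and $X^tX/n$. The family $\bY^\lozenge$ is formed by the matrices just defined and the Gram matrices of $W^\Gau$ and $X^\Gau$.

\begin{theorem}\label{Th:main}
Assume Hypotheses \ref{Hyp:mat} and \ref{Hyp:act}, and let $T=(V,E)$ be a test graph.
\begin{enumerate}
\item Uniformly over the injective index maps $\varphi$,
\[
n^{|V|-1}\,\E\,\Pi_T(\bY,\varphi)=n^{|V|-1}\,\E\,\Pi_T(\bY^\lozenge,\varphi)+o(1),
\]
and both sides are bounded.
\item The families $\bY$ and $\bY^\lozenge$ are traffic equivalent. For each integer $p\geq1$, the centered moment of order $2p$ of $\frac1n\Tr\,T(\bY)$ is $O(n^{-p})$, and
\[
\frac1n\Tr\,T(\bY)-\tau_n[T(\bY^\lozenge)]\longrightarrow0\quad\text{almost surely.}
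\]
\item If moreover the profiles converge in graphon distribution, then $\tau_n[T(\bY)]$ and $\tau_n[T(\bY^\lozenge)]$ converge to a common limit.
\end{enumerate}
\end{theorem}

Case (b) contains all Lipschitz functions. The next statement shows that it extends neither to smaller H\"older exponents nor to $\mathrm{BV}$.

\begin{proposition}\label{Prop:sharp}
Let $N_1=N_2=n$, let all entries of the profiles be $1$, and let $w,x$ be uniform on $\{-1,1\}$.
\begin{enumerate}
\item For $h=\mathbf 1_{[0,\infty)}$, the matrix $Y^\circ(h)$ does not converge in traffic distribution.
\item For each $\alpha\in(0,1)$, there are an odd bounded $\alpha$-H\"older function $h$ and a test graph $T$ such that $\tau_n[T(Y(h))]$ is unbounded.
\end{enumerate}
\end{proposition}

\subsection{Examples and comments}

In both examples $N_1=N_2=n$ and all entries of the profiles are $1$. We put $a_i=n^{-1/2}\sum_k\tilde w^\Gau_{ik}$ and $b_j=n^{-1/2}\sum_k\tilde x^\Gau_{kj}$, and $\mathbf 1$ is the vector of ones.

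\begin{example}
For $h(t)=\max(t,0)$ we have $c_0=c_2=(2\pi)^{-1/2}$, $c_1=1/2$ and $c_3=0$. Hence $Y^\circ(h)$ is traffic equivalent to
\[
\frac{W^\Gau X^\Gau}{2n}+\sqrt{\frac14-\frac1{2\pi}}\;\frac Z{\sqrt n}+\frac{a\mathbf 1^t+\mathbf 1b^t}{2\sqrt{2\pi}\,n},
\]
where $Z$ is an independent matrix with i.i.d.\ standard Gaussian entries.
\end{example}

\begin{example}\label{Ex:skew}
Let $A=Y(g_1)$ and $B=Y(g_2)$. The equivalent of $B$ is $\sqrt{2/n}\,Z_2+(a\mathbf 1^t+\mathbf 1b^t)/n$. Since $\E[a_i^2]=\E[w^4]-1$ and $\E[a_iw^\Gau_{ik}]=\E[w^3]/\sqrt n$, and similarly for $b_j$, we get almost surely
\[
\frac1n\langle B\mathbf 1,B\mathbf 1\rangle\longrightarrow\E[w^4]+1,\qquad
\frac1n\langle B\mathbf 1,AB^t\mathbf 1\rangle\longrightarrow\E[w^3]\,\E[x^3].
\]
Thus fourth moments enter the traffic distribution, which does not happen for odd activations. The second observable has mean zero whenever $A$ is centered and independent of $B$. No equivalent of that form exists if $\E[w^3]\E[x^3]\neq0$.
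\end{example}

For odd $h$ we have $c_2(h)=0$, and the deformation is deterministic as in \cite{DM}. That paper splits $Y(h)$ along integer partitions. Section \ref{Sec:odd} shows that for odd polynomials this splitting agrees with ours up to negligible terms. The weight of $Z_m$ is printed as $c_m(h)/m!$ in \cite[Theorem 3.1]{DM}; the weight $\sigma^mc_m(h)/\sqrt{m!}$ used here is the one imposed by the variance of the entries.

In the trace of a word in $Y^\circ(h)$, $W/\sqrt n$, $X/\sqrt n$ and their transposes, the factors $W$ and $X$ group into $WW^t$, $X^tX$, $WX$ and $(WX)^t$. So the theorem covers these mixed traces, which are of the kind used in \cite{DB}. It makes no claim about operator norms or outliers.

The proof does not expand $h$ in monomials. We regard an entry of $Y(h)$ as an integral kernel between a row of $W'$ and a column of $X'$. Section \ref{Sec:kernel} shows that $r_h$, although of order one, has operator norm $o(n^{-1/2})$. Section \ref{Sec:proof} deduces that, inside a test graph, it behaves as an independent noise. Fourier representations of the activation were used for this model in \cite{PS,GP}. Smoothing by band-limited functions is Esseen's method \cite{Ess}, and estimating graph densities through integral operators is classical in the theory of graph limits \cite{Lov}.

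\section{The entries as integral kernels}\label{Sec:kernel}

\subsection{Definitions and the main estimate}

A \emph{kernel} is a complex function $K(y,y')$ of two independent random variables. It defines the operator $T_Kf(y')=\E_y[K(y,y')f(y)]$, and a second operator $T_K^t$ in which $y'$ is integrated. For $2\leq q<\infty$, we write $\|K\|_q$ for the $L^q$ norm and
\[
[K]_q=\max\big(\|T_K\|_{L^2\to L^q},\|T_K^t\|_{L^2\to L^q}\big).
\]
We have $|\E K|\leq[K]_2\leq[K]_q\leq\|K\|_q$, and $|K|\leq K'$ implies $[K]_q\leq[K']_q$. H\"older's inequality gives
\begin{equation}\label{Eq:interp}
[K]_q\leq[K]_2^{\frac1{q-1}}\,[K]_{2q}^{1-\frac1{q-1}},\qquad\text{and}\qquad[K]_q\leq[K]_2^{2/q}\ \text{ if }|K|\leq1.
\end{equation}

In this section the position $(i,j)$ is fixed, and the two variables are the row $\mathbf w=(w_k)$ of $W'$ and the column $\mathbf x=(x_k)$ of $X'$. The Marcinkiewicz--Zygmund inequality shows that $\|z\|_q$ and $\|s\|_q$ are bounded. Applied to $T_zf=n^{-1/2}\sum_k\gamma_k\E[w_kf]\,x_k$, together with Bessel's inequality, it also gives
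\begin{equation}\label{Eq:z}
[z]_q=O(n^{-1/2}).
\end{equation}

\begin{proposition}\label{Prop:kernel}
Under Hypotheses \ref{Hyp:mat} and \ref{Hyp:act}, for all $h\in\mathcal H$ and $q\geq2$,
\[
\|r_h\|_q=O(1),\qquad[r_h]_q=o(n^{-1/2}).
\]
In particular $[h(z)-c_0(h)]_q=O(n^{-1/2})$.
\end{proposition}

The first bound follows from the polynomial growth of $h$, and the last from the second and \eqref{Eq:z}. To prove the second, we fix $q$ and set
\[
\varepsilon=\frac1{20(q-1)},\qquad\Lambda=n^\varepsilon .
\]

\subsection{Focus on low frequencies}

We write $P_\lambda$ and $r_\lambda$ for the kernels of Definition \ref{Def:dec} attached to $t\mapsto e^{\ii\lambda t}$, for which $c_m=(\ii\lambda)^me^{-\lambda^2\sigma^2/2}$. With $\theta_k=\lambda\gamma_k/\sqrt n$, the kernel $e^{\ii\lambda z}=\prod_ke^{\ii\theta_kw_kx_k}$ is a tensor product.

\begin{lemma}\label{Lem:low}
Uniformly for $|\lambda|\leq\Lambda$, we have $[r_\lambda]_q=O(n^{-1/2-4\varepsilon})$.
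\end{lemma}

\begin{proof}
Put $\theta=\gamma_*\Lambda/\sqrt n$. We first prove that
\begin{equation}\label{Eq:L2}
[r_\lambda]_2=O(\Lambda^6/n).
\end{equation}
Write $e^{\ii\theta_kw_kx_k}=\phi_k+a_k(w_k)+b_k(x_k)+d_k(w_k,x_k)$, where $\phi_k$ is the mean, $a_k$ and $b_k$ are centered, and $d_k$ is centered in each variable separately. Taylor's formula gives, with errors in $L^2$,
\begin{align*}
\phi_k&=1-\tfrac12\theta_k^2+\tfrac16(\ii\theta_k)^3\E[w^3]\E[x^3]+O(\theta^4),&d_k&=\ii\theta_kw_kx_k+O(\theta^2),\\
a_k&=-\tfrac12\theta_k^2(w_k^2-1)+O(\theta^3),&b_k&=-\tfrac12\theta_k^2(x_k^2-1)+O(\theta^3).
\end{align*}
Expand the product over $k$. A term is specified by the disjoint sets $A,B,D\subset[n]$ on which $a_k,b_k,d_k$ are chosen. Let $K_{a,b,d}$ be the sum of the terms with $(|A|,|B|,|D|)=(a,b,d)$.

Consider the orthogonal decomposition $L^2(\mathbf w)=\bigoplus_{S\subset[n]}\mathcal L_S$, where $\mathcal L_S$ consists of the functions of $(w_k)_{k\in S}$ that are centered in each of these variables. Similarly $L^2(\mathbf x)=\bigoplus_{S'}\mathcal L'_{S'}$. The operator of the term $(A,B,D)$ maps $\mathcal L_{A\cup D}$ to $\mathcal L'_{B\cup D}$ and vanishes on the other summands. As $|\phi_k|\leq1$, its norm is at most $(C\theta^2)^{a+b}(C\theta)^d$. The pair $(S,S')=(A\cup D,B\cup D)$ determines $(A,B,D)$. In $K_{a,b,d}$, a given $S$ is paired with at most $2^{a+d}n^b$ sets $S'$, and a given $S'$ with at most $2^{b+d}n^a$ sets $S$. Schur's test for the matrix of block norms yields
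\[
[K_{a,b,d}]_2\leq(C\Lambda^2/\sqrt n)^{a+b+d}.
\]
So the terms with $a+b+d\geq2$ contribute $O(\Lambda^4/n)$ in total.

Four terms remain. Taking logarithms, we find
\[
K_{0,0,0}=\prod_k\phi_k=e^{-\lambda^2\sigma^2/2}\Big(1+\frac{(\ii\lambda)^3\kappa}{6\sqrt n}\Big)+O(\Lambda^6/n),
\]
and hence $\prod_{l\neq k}\phi_l=e^{-\lambda^2\sigma^2/2}+O(\Lambda^3/\sqrt n)$. The operator of $K_{0,0,1}-c_1z$ is a direct sum of blocks $\mathcal L_{\{k\}}\to\mathcal L'_{\{k\}}$, each of norm $O(\Lambda^4/n)$. Finally, $K_{1,0,0}+K_{0,1,0}-c_2s/(2\sqrt n)$ is a sum of $2n$ independent centered variables of $L^2$ norm $O(\Lambda^5n^{-3/2})$, so its $L^2$ norm is $O(\Lambda^5/n)$. This proves \eqref{Eq:L2}.

We next prove that, for every $p\geq2$,
\begin{equation}\label{Eq:Lp}
[r_\lambda]_p=O(\Lambda^3/\sqrt n).
\end{equation}
We use the following consequence of \cite[Theorem 2]{BBLM}. Let $F$ be a function of independent variables $x_k$, let $F^{(k)}$ be obtained by replacing $x_k$ with an independent copy $x_k'$, and let $\E'$ integrate the copies. Then
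\[
\|F-\E F\|_p\leq C_p\|\mathcal V^{1/2}\|_p,\qquad\mathcal V=\sum_k\E'|F-F^{(k)}|^2 .
\]
Take $F(\mathbf x)=\E_{\mathbf w}[fe^{\ii\lambda z}]$ with $\|f\|_2=1$. The numbers $\beta_k=\E_{\mathbf w}[w_kfe^{\ii\lambda z}]$ satisfy $\sum_k|\beta_k|^2\leq1$ by Bessel's inequality, and
\[
|F-F^{(k)}|\leq\theta\,|x_k-x_k'|\,|\beta_k|+C\theta^2|x_k-x_k'|^2 .
\]
Therefore $\mathcal V\leq C\theta^2\max_k(1+x_k^2)+C\theta^4\sum_k(1+x_k^4)$. Since $x$ has all moments, $\|\max_k|x_k|\|_p=O(\Lambda)$, and so $\|F-\E F\|_p=O(\Lambda^2/\sqrt n)$. By \eqref{Eq:z}, we also have $[P_\lambda-c_0]_p=O(\Lambda^3/\sqrt n)$. Thus $T_{r_\lambda}f$ is within $O(\Lambda^3/\sqrt n)$ of its mean in $L^p$, and this mean is bounded by \eqref{Eq:L2}. The same holds with $\mathbf w$ and $\mathbf x$ exchanged, which proves \eqref{Eq:Lp}.

By \eqref{Eq:interp}, \eqref{Eq:L2} and \eqref{Eq:Lp}, we obtain $[r_\lambda]_q=O\big(\Lambda^6n^{-\frac12-\frac1{2(q-1)}}\big)=O(n^{-1/2-4\varepsilon})$.
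\end{proof}

\subsection{Focus on high frequencies}

Put $\hat u(\lambda)=\int u(t)e^{-\ii\lambda t}\dd t$. If $u$ is continuous and integrable and $(1+|\lambda|)^3\hat u$ is integrable, then $r_u=\frac1{2\pi}\int\hat u(\lambda)r_\lambda\dd\lambda$. Lemma \ref{Lem:low} gives
\begin{equation}\label{Eq:Fourier}
[r_u]_q\leq Cn^{-1/2-3\varepsilon}\|u\|_{L^1(\R)}+\int_{|\lambda|>\Lambda}|\hat u(\lambda)|\,[r_\lambda]_q\dd\lambda .
\end{equation}
Since $\chi(\theta)=1-2\theta^2+O(\theta^4)$, we can fix $b_0>0$ such that $\chi(\theta)\leq e^{-\theta^2}$ for $|\theta|\leq b_0\gamma_*$. We call a quantity \emph{rapidly decreasing} if it is $O(n^{-C})$ for every $C$.

\begin{lemma}\label{Lem:high}
Assume that the profiles are non-degenerate.
\begin{enumerate}
\item Let $b=b_0$, or let $b\geq b_0$ be any constant if the entries are non-lattice. Every continuous integrable $u$ with $\hat u$ supported in $[-b\sqrt n,b\sqrt n]$ satisfies
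\[
[r_u]_q\leq C_b\,n^{-1/2-3\varepsilon}\|u\|_{L^1(\R)}.
\]
\item If $w$ and $x$ have bounded densities, $\int_{|\lambda|>\Lambda}[r_\lambda]_q^2\dd\lambda$ is rapidly decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|P_\lambda\|_q\leq C(1+|\lambda|)^3e^{-\lambda^2\sigma_0^2/2}$, so only $e^{\ii\lambda z}$ matters for $|\lambda|>\Lambda$. By \eqref{Eq:chi}, the operator $U$ with kernel $e^{\ii\theta wx}$ satisfies $\|U\|^4\leq\Tr\,(UU^*)^2=\chi(\theta)$. Hilbert space operator norms are multiplicative under tensor products, so \eqref{Eq:interp} gives
\[
[e^{\ii\lambda z}]_q\leq\prod_k\chi(\theta_k)^{\frac1{2q}} .
\]
For $|\lambda|\leq b_0\sqrt n$ this is at most $e^{-\lambda^2\sigma_0^2/(2q)}$. For larger $|\lambda|$, note that the set $I=\{k:\gamma_k^2\geq\sigma_0^2/2\}$ has at least $p_0n$ elements, where $p_0=\sigma_0^2/(2\gamma_*^2)$. For $k\in I$ and $|\lambda|\geq b_0\sqrt n$, we have $|\theta_k|\geq\theta_0:=b_0\sigma_0/\sqrt2$.

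In the non-lattice case, $\chi$ is bounded away from $1$ on $[\theta_0,b\gamma_*]$. So the product is exponentially small in $n$ for $b_0\sqrt n\leq|\lambda|\leq b\sqrt n$. The first claim follows from \eqref{Eq:Fourier}.

With bounded densities, \eqref{Eq:chi} and Plancherel's identity give $\chi(\theta)\leq C/|\theta|$. As the entries are non-lattice, $\sup_{|\theta|\geq\theta_0}\chi<1$. By H\"older's inequality,
\[
\int_{|\lambda|\geq b_0\sqrt n}\prod_{k\in I}\chi(\theta_k)^{1/q}\dd\lambda\leq C\sqrt n\int_{|\theta|\geq\theta_0}\chi(\theta)^{p_0n/q}\dd\theta ,
\]
which is exponentially small for large $n$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:kernel}}

Fix a smooth function $\vartheta:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $h_R=h\,\vartheta(\cdot/R)$, where $R=n^{\varepsilon'}$ and $\varepsilon'>0$ is a small constant. Since $z$ and $\sigma\xi$ have bounded moments of all orders, $\|r_h-r_{h_R}\|_q$ is rapidly decreasing. It suffices to estimate $[r_{h_R}]_q$. We take $\varepsilon'$ so small that the norms of $h_R$ in $L^1(\R)$ and $L^2(\R)$ are $O(\Lambda)$.

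\paragraph{Case (a).}
Choose an integer $l$ with $\varepsilon(l-4)\geq1$, and decrease $\varepsilon'$ so that $\|h_R^{(l)}\|_{L^1(\R)}=O(\Lambda)$. Then $|\hat h_R(\lambda)|\leq C\Lambda|\lambda|^{-l}$, while $[r_\lambda]_q\leq C(1+|\lambda|)^3$. By \eqref{Eq:Fourier}, $[r_{h_R}]_q=O(n^{-1/2-2\varepsilon}+n^{\varepsilon-1})=o(n^{-1/2})$.

\medskip
For the other cases, fix a Schwartz probability density $\rho$ with $\hat\rho$ supported in $[-1,1]$, and put $u_\eta(t)=\int h_R(t-\eta v)\rho(v)\dd v$. This is a Schwartz function whose norms in $L^1(\R)$ and $L^2(\R)$ are $O(\Lambda)$.

\paragraph{Case (d).}
We apply the Cauchy--Schwarz inequality and Plancherel's identity to the integral in \eqref{Eq:Fourier}. Lemma \ref{Lem:high} then gives $[r_{u_\eta}]_q=O(n^{-1/2-2\varepsilon})$, uniformly in $\eta$. When $\eta\to0$ with $n$ fixed, $u_\eta\to h_R$ boundedly and almost everywhere. Both $z$ and $\sigma\xi$ have densities, so the bound passes to $h_R$.

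\paragraph{Cases (b) and (c).}
Since $h\in\mathrm{BV}$, there is a measure $\mu$, with $\mu([-t,t])$ of polynomial growth, such that $|h(t)-h(t')|\leq\mu([t,t'])$ for $t\leq t'$. We claim that, for every $b$ allowed in Lemma \ref{Lem:high},
\begin{equation}\label{Eq:BV}
\limsup_{n\to\infty}\ \max_{i,j}\sqrt n\,[r_h]_q\leq\frac Cb\int e^{-cy^2}\mu(\mathrm dy),
\end{equation}
with constants $C,c>0$ that do not depend on $h$, $\mu$ or $b$.

The increments of $h_R$ are dominated in the same way by a measure $\mu_R$. It is the restriction of $\mu$ to $[-2R,2R]$, plus the Lebesgue measure on $\{R\leq|y|\leq2R\}$ multiplied by $R^{-1}\|\vartheta'\|_\infty\sup_{|t|\leq2R}|h(t)|$. We decrease $\varepsilon'$ so that $\mu_R(\R)=O(\Lambda)$. The function
\[
\psi(v)=\frac{\sin^2(v/2)}{v^2}+\frac{\cos^2(v/2)}{(v-\pi)^2}
\]
lies between two positive multiples of $(1+v^2)^{-1}$, and $\hat\psi$ is supported in $[-1,1]$. Take $\eta=1/(b\sqrt n)$ and $u=u_\eta$. For every $t$,
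\[
|h_R(t)-u(t)|\leq\int\Big(\int_{|v|\geq|t-y|/\eta}\rho(v)\dd v\Big)\mu_R(\mathrm dy)\leq\bar u(t):=C\int\psi\Big(\frac{t-y}\eta\Big)\mu_R(\mathrm dy).
\]
Lemma \ref{Lem:high} applies to both $u$ and $\bar u$, so $[r_u]_q+[r_{\bar u}]_q=o(n^{-1/2})$. We have $r_{h_R}=r_u+(h_R-u)(z)-P_{h_R-u}$ and $|h_R-u|(z)\leq\bar u(z)=P_{\bar u}+r_{\bar u}$. Hence
\[
[r_{h_R}]_q\leq\|P_{\bar u}\|_q+\|P_{h_R-u}\|_q+o(n^{-1/2}).
\]
For $m\leq3$ and $\sigma\in[\sigma_0,\gamma_*]$, the functional $c_m$ is integration against a function bounded by $Ce^{-2ct^2}$. So the two norms on the right are at most $C\int\bar u(t)e^{-2ct^2}\dd t$. Separating $|t-y|\leq1$ from $|t-y|>1$, we find
\[
\int\psi\Big(\frac{t-y}\eta\Big)e^{-2ct^2}\dd t\leq C\eta\,e^{-cy^2}+C\eta^2 .
\]
Now $\eta^2\mu_R(\R)=o(n^{-1/2})$ and $\int e^{-cy^2}\dd\mu_R\leq\int e^{-cy^2}\dd\mu+o(1)$. This proves \eqref{Eq:BV}.

In case (c), we let $b\to\infty$. In case (b), we keep $b=b_0$ and choose a smooth $h_1$, with $h_1'$ compactly supported, such that $\int e^{-cy^2}|h'-h_1'|\dd y$ is arbitrarily small. Case (a) applies to $h_1$, and \eqref{Eq:BV} applies to $h-h_1$ with $\mu=|h'-h_1'|\dd y$. This completes the proof. \qed

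\subsection{Products of two kernels}

\begin{lemma}\label{Lem:prod}
For $h_1,h_2\in\mathcal H$, both $[r_{h_1}r_{h_2}-\cov(h_1,h_2)]_2$ and $[r_{h_1}z]_2$ are $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\bar h(t)=h(t)-c_0(h)-c_1(h)t$, so that $\|r_h-\bar h(z)\|_4=O(n^{-1/2})$. The functions $\bar h_1\bar h_2$ and $t\bar h_1(t)$ are linear combinations, with bounded coefficients, of finitely many fixed elements of the algebra $\mathcal H$. Their values under $c_0$ are $\cov(h_1,h_2)$ and $0$. We conclude by the last assertion of Proposition \ref{Prop:kernel}.
\end{proof}

\section{Proof of the main theorem}\label{Sec:proof}

\subsection{An estimate for kernels on a graph}

Let $G$ be a connected simple graph with vertex set $V$, and let $e_0$ be one of its edges. Each vertex $v$ carries a random variable $y_v$, these being independent, and a weight $F_v(y_v)$. Each edge $e$ carries an integer $m(e)\geq1$ and a kernel $M_e$ in the variables of its endpoints.

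\begin{lemma}\label{Lem:graph}
Assume that, for all $q$, all $v$ and all $e\neq e_0$, the norms $\|F_v\|_q$ and $\|M_e\|_q$ are $O(1)$, and that $[M_e]_q=O(n^{-1/2})$ when $m(e)=1$. Then
\[
n^{|V|-1-\frac12\sum_em(e)}\,\Big|\E\Big[\prod_vF_v\prod_eM_e\Big]\Big|\leq C\,n^{1-\frac{m(e_0)}2}\,[M_{e_0}]_2 ,
\]
where $C$ depends only on $G$ and on the assumed bounds.
\end{lemma}

\begin{proof}
Number the vertices so that $e_0=\{1,2\}$ and each vertex $t\geq2$ has a neighbor smaller than $t$. Let $d_t\geq1$ be the sum of the $m(e)$ over the edges joining $t$ to smaller vertices. Call $t\geq3$ \emph{free} if $d_t=1$, and \emph{frozen} otherwise. If $\ell$ vertices are free, then
\[
|V|-1-\frac12\sum_em(e)=\sum_{t\geq2}\Big(1-\frac{d_t}2\Big)\leq1-\frac{m(e_0)}2+\frac\ell2 .
\]
So it is enough to gain a factor $n^{-1/2}$ at each free vertex.

We show by downward induction on $t\geq2$ that the expectation can be written as
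\[
n^{-\ell_t/2}\,\E\Big[\prod_{v\leq t}F_v(y_v,\mathbf y)\prod_{e\subset[t]}M_e\Big].
\]
Here $\ell_t$ is the number of free vertices larger than $t$, the vector $\mathbf y$ collects the variables of the frozen vertices larger than $t$, and the modified weights $F_v$ are bounded in every $L^q$. This holds for $t=|V|$. Assume that it holds for some $t\geq3$.

If $t$ is frozen, we add $y_t$ to $\mathbf y$, absorb each $M_{\{v,t\}}$ with $v<t$ into $F_v$, and absorb $F_t$ into $F_1$. If $t$ is free, let $e=\{v,t\}$ be its only edge to a smaller vertex; it has $m(e)=1$. We integrate $y_t$ and multiply $F_v$ by
\[
\sqrt n\;\E_{y_t}\big[M_e(y_v,y_t)F_t(y_t,\mathbf y)\big].
\]
Since $\mathbf y$ is independent of $(y_v,y_t)$, conditioning on $\mathbf y$ shows that this function has $L^q$ norm at most $\sqrt n\,[M_e]_q\|F_t\|_q=O(1)$. In both cases the new weights are bounded in every $L^q$ by H\"older's inequality.

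For $t=2$, conditioning on $\mathbf y$ bounds the expectation by $n^{-\ell/2}[M_{e_0}]_2\|F_1\|_2\|F_2\|_2$.
\end{proof}

\subsection{Identification of the noise}\label{Sec:noise}

Fix a test graph $T=(V,E)$ and an injective index map $\varphi$. We write $\delta$ and $\delta^\lozenge$ for the two normalized expectations in the first item of Theorem \ref{Th:main}.

The matrix $Y_m^\per(h)$ is a finite sum of matrices $\Theta_l\circ Y^\per(t^l)$, where the entries of $\Theta_l$ are bounded continuous functions of $\sigma$. Since $c_k(H_m)=m!\,\delta_{k,m}$, the matrix $Y_m^{\lozenge\per}(h)$ is the same sum with $Y^{\lozenge\per}$ in place of $Y^\per$. By multilinearity, we may assume that $T$ has no label $Y_m^\per(h)$. The edges labeled $Y^\per(h)$ are called \emph{noise edges}.

Let $y_v$ be the row of $W'$ or the column of $X'$ with index $\varphi(v)$. These variables are independent. An edge that is not a loop contributes $n^{-1/2}K$, where the kernel $K$ satisfies
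\begin{equation}\label{Eq:tame}
\|K\|_q=O(1),\qquad[K]_q=O(n^{-1/2})\qquad\text{for all }q.
\end{equation}
For noise edges this is Proposition \ref{Prop:kernel}. For linear edges it is \eqref{Eq:z}, whose proof also covers the off-diagonal entries of the Gram matrices. For deformation edges we even have $\|K\|_q=O(n^{-1/2})$. A loop carries a diagonal entry of a Gram matrix. This is a bounded constant, namely its mean, plus $n^{-1/2}$ times a weight bounded in every $L^q$.

A \emph{bundle} is the set of all edges between two distinct adjacent vertices. We apply Lemma \ref{Lem:graph} to the graph of bundles, where $m(e)$ is the number of edges of the bundle and $M_e$ is the product of their kernels. (The case $|V|=1$ is immediate.) We obtain $\delta=O(1)$, and we may replace the loops by their means at a cost $O(n^{-1/2})$.

For $\delta^\lozenge$, we first integrate the matrices $Z_m$. In each bundle, this replaces the product of the noise kernels by a bounded constant. The constant is $0$ if there is one noise edge, and $\cov(h_1,h_2)$ if there are two. The other kernels are functions of the rows and columns of Gaussian pairs, and they satisfy \eqref{Eq:tame}. So the same two conclusions hold for $\delta^\lozenge$, and the loops have the same means.

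Say that $T$ is \emph{reduced} if every bundle containing a noise edge consists of exactly two edges, both noise edges. Suppose that $T$ is not reduced, and apply Lemma \ref{Lem:graph} with $e_0$ a bundle that violates the condition.
\begin{itemize}
\item If $m(e_0)=1$, then $\delta=O(\sqrt n\,[r_h]_2)=o(1)$ by Proposition \ref{Prop:kernel}, and $\delta^\lozenge=0$.
\item If $m(e_0)=2$, the other edge is a linear or a deformation edge. Then $[M_{e_0}]_2=O(n^{-1/2})$, by Lemma \ref{Lem:prod} or H\"older's inequality respectively. Again $\delta=o(1)$ and $\delta^\lozenge=0$.
\item If $m(e_0)\geq3$, both $\delta$ and $\delta^\lozenge$ are $O(n^{-1/2})$.
\end{itemize}
Suppose now that $T$ is reduced. In $\delta$, we replace the kernels $r_{h_1}r_{h_2}$ of the noise bundles by $\cov(h_1,h_2)$, one at a time. Each replacement costs $O(n^{-1/2})$, by Lemma \ref{Lem:prod} and Lemma \ref{Lem:graph} with $M_{e_0}=r_{h_1}r_{h_2}-\cov(h_1,h_2)$. After this, each noise bundle contributes the same factor $\cov(h_1,h_2)/n$ in both models.

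\subsection{The linear part and the deformation}\label{Sec:linear}

The remaining factors are polynomials in independent variables, and we compare them by the usual count for Wigner matrices \cite{Male}. Put $\tilde w_{ik}=w_{ik}^2-1$ and $\tilde x_{kj}=x_{kj}^2-1$. Up to bounded deterministic coefficients, which may depend on the summation index and are the same in both models, the factors are as follows.
\begin{itemize}
\item A linear edge gives $\sum_k\frac{w_{ik}}{\sqrt n}\frac{x_{kj}}{\sqrt n}$. A Gram edge gives a similar sum with two rows or two columns.
\item A deformation edge gives the sum of the three terms $\sum_k\frac{\tilde w_{ik}}{\sqrt n}\frac1n$, $\ \sum_k\frac1n\frac{\tilde x_{kj}}{\sqrt n}\ $ and $\frac1n$.
\item A noise bundle gives $\frac1n$.
\end{itemize}
Choose one term for each deformation edge. Subdivide each edge that carries a sum by an internal vertex, which stands for $k$. We obtain a connected graph with $E_r$ \emph{random} edges, each carrying $n^{-1/2}$ times a centered variable, and $E_d$ edges carrying $1/n$.

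Group the values of the internal indices according to the partition $\pi$ of the internal vertices that they induce. After the identifications prescribed by $\pi$, let $p$ be the number of pairs of vertices joined by random edges. Different pairs carry independent variables. The quotient graph is connected, so $|V|+|\pi|-1\leq p+E_d$. Hence the contribution of $\pi$ to $\delta$ or $\delta^\lozenge$ is
\begin{equation}\label{Eq:count}
O\big(n^{|V|-1+|\pi|-E_r/2-E_d}\big)=O\big(n^{p-E_r/2}\big).
\end{equation}
It vanishes if one of the $p$ pairs carries a single random edge. Otherwise it is $O(n^{-1/2})$, unless every pair carries exactly two. In that last case, it depends on the laws only through the covariances of $(w,w^2-1)$ and $(x,x^2-1)$, so it is the same in both models. This proves the first item of Theorem \ref{Th:main}.

\subsection{Conclusion}

Every index map on $T$ is an injective index map on a quotient of $T$. A quotient with $v$ vertices has $O(n^v)$ such maps. Summing the first item over the quotients gives the traffic equivalence.

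For the moment bound, write
\[
\E\big(\Tr\,T(\bY)-\E\,\Tr\,T(\bY)\big)^{2p}=\sum_{\varphi_1,\dots,\varphi_{2p}}\E\prod_{a=1}^{2p}\big(\Pi_T(\bY,\varphi_a)-\E\,\Pi_T(\bY,\varphi_a)\big).
\]
A summand vanishes if the image of some $\varphi_a$ is disjoint from all the others. Otherwise, the union of the images of $T$ has $c\leq p$ connected components. Let $v$ be its number of vertices; each pattern of coincidences is realized by $O(n^v)$ tuples. Expand the product. By independence, each term is a product of expectations over connected graphs $G_1,\dots,G_l$ that cover the union. By the first item, it is $O(\prod_tn^{1-|V(G_t)|})$. Spanning trees of the $G_t$ together connect each component of the union, so $\sum_t(|V(G_t)|-1)\geq v-c$. Each pattern therefore contributes $O(n^c)=O(n^p)$, which is the claimed bound after division by $n^{2p}$. The almost sure statement follows from the case $p=2$ and the Borel--Cantelli lemma.

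Finally, Sections \ref{Sec:noise} and \ref{Sec:linear} express $\tau_n[T(\bY^\lozenge)]$, up to $o(1)$, through the terms for which the first exponent in \eqref{Eq:count} is zero. This is a finite linear combination, with convergent coefficients, of averages over index maps. The averaged quantities are products of entries of the profiles, of numbers $\kappa$, of means of loops, and of fixed continuous functions of the numbers $\sigma^2$. We approximate these functions uniformly by polynomials, and expand $\sigma^2$, $\kappa$ and the means of the loops as averages over $[n]$. Only averages of products of entries of the profiles remain, and they converge under the assumption of the third item. Theorem \ref{Th:main} is proved. \qed

\section{Counterexamples and the case of odd polynomials}

\subsection{Proof of Proposition \ref{Prop:sharp}}

Here $\sqrt n\,z$ is a sum of $n$ independent signs $w_kx_k$. For $h=\mathbf 1_{[0,\infty)}$ and the graph $T$ with a single edge,
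\[
\tau_n[T(Y^\circ(h))]=\sqrt n\Big(\mathbb P(z\geq0)-\frac12\Big)=\frac{\sqrt n}2\,\mathbb P(z=0).
\]
This is $0$ for odd $n$, and it tends to $(2\pi)^{-1/2}$ along even $n$.

For the second claim, take the Weierstrass function $h(t)=\sum_{l\geq0}5^{-\alpha l}\sin(5^l\pi t/2)$, which is odd, bounded and $\alpha$-H\"older. The kernel $h(z)$ defines a self-adjoint convolution operator $U$ on the group $\{-1,1\}^n$. The character $\prod_kw_k$ is an eigenfunction of $U$, with eigenvalue $\beta=\E[h(z)\prod_kw_kx_k]$. We have $\E[e^{\ii\lambda z}\prod_kw_kx_k]=(\ii\sin(\lambda/\sqrt n))^n$. For $n=25^m$, which is $1$ modulo $4$, this gives
\[
\beta=\sum_{l\geq0}5^{-\alpha l}\sin^n\big(5^{l-m}\pi/2\big)\geq5^{-\alpha m}=n^{-\alpha/2},
\]
because all the terms are positive.

Let $T$ be the bipartite cycle of even length $L\geq4$. For injective $\varphi$,
\[
\E\,\Pi_T(Y(h),\varphi)=n^{-L/2}\,\Tr\,U^L\geq n^{-L(1+\alpha)/2}.
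\]
The injective maps thus contribute at least $(1-o(1))\,n^{L(1-\alpha)/2-1}$ to $\tau_n[T(Y(h))]$, which is unbounded if $L>2/(1-\alpha)$. By M\"obius inversion, this contribution is a fixed linear combination of the values of $\tau_n$ on the quotients of $T$. One of these values is therefore unbounded. \qed

\subsection{The decomposition along integer partitions}\label{Sec:odd}

Put $\zeta_k=\gamma_kw_kx_k/\sqrt n$. For an integer partition $\nu=(\nu_1,\dots,\nu_\ell)$ of an odd integer $d$, let
\[
Z_\nu=\sum_{k_1,\dots,k_\ell\ \mathrm{distinct}}\zeta_{k_1}^{\nu_1}\cdots\zeta_{k_\ell}^{\nu_\ell}.
\]
Then $z^d=\sum_\nu c_\nu Z_\nu$, where $c_\nu$ counts the set partitions of type $\nu$. In \cite{DM}, the type $(2^b,1)$ defines the linear part, $(2^b,1^m)$ the $m$-th noise and $(3,2^b)$ the deformation, with exponents denoting repeated parts. The other types form a remainder. For $h(t)=t^d$ and the three listed types, $c_\nu\sigma^{2b}$ equals $c_1(h)$, $c_m(h)/m!$ and $c_3(h)/6$ respectively.

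Call a kernel $K$ \emph{null} if it satisfies \eqref{Eq:tame}, $[K]_2=o(n^{-1/2})$, and $\|K\|_q=o(1)$ for all $q$. If an edge of a test graph carries a null kernel, then Lemma \ref{Lem:graph}, with $e_0$ its bundle, gives $\delta=o(1)$. The next lemma therefore shows that, for odd polynomials, Theorem \ref{Th:main} also holds for the pieces defined in \cite{DM}, the remainder being equivalent to zero.

\begin{lemma}
Under Hypothesis \ref{Hyp:mat}, up to a null kernel, $Z_\nu$ equals $\sigma^{2b}z$ for $\nu=(2^b,1)$, $\sigma^{2b}r_{H_m}$ for $\nu=(2^b,1^m)$ with $m\geq3$, $\sigma^{2b}\kappa/\sqrt n$ for $\nu=(3,2^b)$, and $0$ for every other partition of an odd integer.
\end{lemma}

\begin{proof}
By M\"obius inversion, $Z_\nu$ is a polynomial in the power sums $p_l=\sum_k\zeta_k^l$. With errors in every $L^q$,
\[
p_1=z,\qquad p_2=\sigma^2+\frac{s+\omega}{\sqrt n},\qquad p_3=\frac\kappa{\sqrt n}+O(1/n),\qquad p_l=O(1/n)\quad(l\geq4),
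\]
where $\omega=n^{-1/2}\sum_k\gamma_k^2(w_k^2-1)(x_k^2-1)$. Hence
\[
Z_\nu=Q_0(z)+n^{-1/2}B+O(1/n),\qquad B=Q_1(z)(s+\omega)+Q_2(z),
\]
for polynomials $Q_0,Q_1,Q_2$ with bounded coefficients, and $Q_1$ is odd because $d$ is odd. When the $p_l$ with $l\geq3$ are set to zero, the inversion formula only retains matchings of parts equal to $1$. So $Q_0=\sigma^{2b}H_m$ if $\nu=(2^b,1^m)$, with $H_1(t)=t$, and $Q_0=0$ otherwise.

We claim that $[B-\E B]_2=o(1)$. For $Q_2(z)$ this follows from Proposition \ref{Prop:kernel}. The same proposition gives $[Q_1(z)]_4=o(1)$, since $c_0(Q_1)=0$. As $s$ is a function of $\mathbf w$ plus a function of $\mathbf x$, H\"older's inequality yields $[Q_1(z)s]_2=o(1)$. For $M=Q_1(z)\omega-\E[Q_1(z)\omega]$, and independent copies $\mathbf w',\mathbf x'$,
\[
[M]_2^4\leq\E\big[M(\mathbf w,\mathbf x)M(\mathbf w',\mathbf x)M(\mathbf w',\mathbf x')M(\mathbf w,\mathbf x')\big].
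\]
The four pairs $(z,\omega)$ that occur here are mutually uncorrelated, and their joint cumulants of order at least three are $O(n^{-1/2})$. By the moment--cumulant formula, the right-hand side is $(\E M)^4+o(1)=o(1)$. This proves the claim.

It follows that $Z_\nu-\E Z_\nu$ and $Q_0(z)-\E Q_0(z)$ differ by a null kernel. For odd $m\geq3$, the difference $H_m(z)-r_{H_m}$ is constant and $\E\,r_{H_m}=o(n^{-1/2})$. So $H_m(z)-\E H_m(z)$ equals $r_{H_m}$ up to a null kernel. Finally, $\E Z_\nu$ is zero if $\nu$ has a part equal to $1$, is $\sigma^{2b}\kappa/\sqrt n+O(1/n)$ if $\nu=(3,2^b)$, and is $O(1/n)$ in the remaining cases.
\end{proof}

\end{document}
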